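\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}

\title{\Large Sample Complexity of Stochastic Nonconvex Weighted Potential Games:\\ One Factor of $1/\epsilon$ per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao recently showed that in a smooth stochastic nonconvex $N$-player game with an exact potential, $\cO(N^2\epsilon^{-4})$ gradient samples yield a point with expected residual at most $\epsilon$. We determine what remains of this guarantee when the potential is only weighted. The costs are bounded together with their first two derivatives, and the strategy sets are closed convex sets of arbitrary dimension. For fixed $N$ and unit noise variance, the worst-case sample complexity is $\Theta(\epsilon^{-(N+3)})$ as $\epsilon\to0$. It is $\Theta(\epsilon^{-(N+2)})$ under mean-square smoothness with two-point queries, and $\Theta(\epsilon^{-(N+1)})$ with exact gradients. The lower bounds hold for every randomized algorithm, even one that knows the weights, on boxes of dimension polynomial in $N$ and $1/\epsilon$. These rates are attained without knowing the weights. We also give upper and lower bounds for each known weight vector. For two players with weight ratio $\kappa$ and unit variance, the complexity is $\Theta(\kappa\epsilon^{-4})$ while $\kappa$ is below a small multiple of $1/\epsilon$, and it falls back to $\Theta(\epsilon^{-4})$ once $\kappa>12/\epsilon$.
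\end{abstract}

\section{Introduction}\label{sec:intro}

A potential function lets one analyze a noncooperative game with the tools of optimization. This is especially useful when the players' costs are nonconvex and observed through noise. We consider the stochastic $N$-player game
\begin{equation}\label{G}
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\E\big[\tilde f_i(x_i,x_{-i},\xi)\big],\qquad i\in[N],\tag{G}
\end{equation}
where each $X_i\subseteq\R^{n_i}$ is nonempty, closed and convex, and $X\triangleq\prod_iX_i\subseteq\R^n$. Put $F_i\triangleq\nabla_{x_i}f_i$ and $F\triangleq(F_i)_{i=1}^N$. The Clarke--Nash equilibria of a smooth game are the zeros of the residual
\[
G_\gamma(x)\triangleq\tfrac1\gamma\big(x-\Pi_X[x-\gamma F(x)]\big).
\]
When \eqref{G} has an exact potential, Xiao \cite{xiao} proved that a randomized stochastic gradient (RSG) scheme reaches $\E\|G_\gamma(x)\|\le\epsilon$ with $\cO(N^2\epsilon^{-4})$ samples. That paper also gives polynomial bounds for nonsmooth and hierarchical games. In all of them, the exponent of $\epsilon$ is independent of $N$.

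We ask how far the hypothesis can be weakened. The first relaxation in the hierarchy of Monderer and Shapley \cite{ms} is a \emph{weighted} potential: a function $P$ and weights $\lambda_i>0$ such that
\begin{equation}\label{wp}
P(y_i,x_{-i})-P(x)=\lambda_i\big(f_i(y_i,x_{-i})-f_i(x)\big)\qquad\text{for all }i,\ x,\ y_i .
\end{equation}
Replacing $f_i$ by $\lambda_if_i$ gives an exact potential game with the same equilibria. It changes the residual, however, and this reduction loses a power of $\max_i\lambda_i/\min_i\lambda_i$. That ratio can be arbitrarily large even when all costs have the same size and smoothness.

\subsection{Motivating Example}

Consider a stochastic Nash--Cournot game as in \cite{xiao}, but let the firms hold different beliefs about demand. If firm $i$ expects the price $a_i-b_i\sum_jx_j$ with $b_i>0$, its objective is $C_i(x_i)-(a_i-b_i\sum_jx_j)x_i$. The mixed partial derivatives show that an exact potential exists only when all the $b_i$ agree. In every case \eqref{wp} holds with $\lambda_i=1/b_i$ and
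\[
P(x)=\sum_i\frac{C_i(x_i)-a_ix_i}{b_i}+\sum_ix_i^2+\sum_{i<j}x_ix_j .
\]
A small change in the model thus leads to weighted potentials. Our hard instances will not be Cournot games.

\subsection{Related Work}

\noindent\textbf{Stochastic potential games.} The analysis in \cite{xiao} builds on the RSG methods of Ghadimi, Lan and Zhang \cite{gl,glz}. Lei and Shanbhag \cite{ls} proved convergence of asynchronous best-response schemes, including for weighted potentials. We know of no earlier complexity bound for this class that is independent of both the weights and the dimension. Our algorithm treats groups of comparable players in turn, an idea used for congestion games by Caragiannis et al.\ \cite{cfgs}. Its variance-reduced form uses the SARAH/SPIDER estimator \cite{sarah,spider}.

\medskip
\noindent\textbf{Lower bounds for stationary points.} For one player, Carmon et al.\ \cite{cdhs} proved an $\Omega(\epsilon^{-2})$ bound with exact gradients. Arjevani et al.\ \cite{acdfsw} proved $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-square smoothness. To our knowledge, no larger exponents were known for weighted potential games. We borrow two ideas from these papers: a chain of randomly hidden directions, and Bernoulli noise that conceals the next link. A single bounded smooth function supports such a chain only up to length $\cO(\epsilon^{-2})$. Our task is to build a much longer chain while every player's cost stays bounded.

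\medskip
\noindent\textbf{Lower bounds for games.} Skopalik and V\"ocking \cite{sv} used costs of very different magnitudes to prove that multiplicatively approximate equilibria of congestion games are hard to compute. Our construction also uses a hierarchy of scales. Anagnostides et al.\ \cite{apps} proved exponential and doubly exponential lower bounds for particular learning dynamics in exact potential games. For two-player nonconvex--nonconcave zero-sum games, which need not have a potential, Bernasconi et al.\ \cite{bcch} proved an exponential query lower bound.

\begin{tcolorbox}
\textbf{Question.} Does the $\epsilon^{-4}$ rate extend from exact to weighted potential games? If it does not, what is the best rate that any algorithm can achieve?
\end{tcolorbox}

\subsection{Main Contributions and Outline}

Our results concern costs that are bounded together with their first two derivatives (Assumption A below) and sufficiently small $\epsilon$.

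\begin{itemize}
\item\textbf{Lower bounds for all algorithms.} For suitable weights, each additional player multiplies the complexity by a factor of order $1/\epsilon$ (Theorem \ref{thm:lower}). Two players already require $\Omega(\epsilon^{-5})$ samples at unit variance. The instances have dimension polynomial in $N$ and $1/\epsilon$.
\item\textbf{Matching upper bounds.} A staged RSG scheme attains these rates for fixed $N$, with no logarithmic loss (Theorem \ref{thm:upper}). The worst-case rates do not require knowledge of the weights (Theorem \ref{thm:unknown}).
\item\textbf{Dependence on the weights.} Sort the weights and cut the list at large gaps. The complexity is governed by the largest weight ratio within one piece. The cutting threshold has order $1/\epsilon$ in both bounds, with different constants. In particular, the complexity is not monotone in the weight ratio (Corollary \ref{cor:main}).
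\end{itemize}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
&\textbf{exact potential}&\textbf{weight ratio} $\le\bar\kappa$&\textbf{arbitrary weights}\\
\midrule
exact gradients&$\epsilon^{-2}$&$\min\{\bar\kappa,\epsilon^{1-N}\}\,\epsilon^{-2}$&$\epsilon^{-(N+1)}$\\
mean-square smooth&$\epsilon^{-3}$&$\min\{\bar\kappa,\epsilon^{1-N}\}\,\epsilon^{-3}$&$\epsilon^{-(N+2)}$\\
bounded variance&$\epsilon^{-4}$&$\min\{\bar\kappa,\epsilon^{1-N}\}\,\epsilon^{-4}$&$\epsilon^{-(N+3)}$\\
\bottomrule
\end{tabular}
\caption{Minimax complexities for known weights, up to factors depending only on $N$. The last two rows have unit variance.}
\label{tab}
\end{table}

Table \ref{tab} lists the rates. Section \ref{sec:prelim} fixes the model. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:ns} draws consequences for the nonsmooth games of \cite{xiao}, and Section \ref{sec:concl} concludes.

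\medskip
\noindent\textbf{Notations.} We use Euclidean and operator norms, and $\Pi_X$ is the Euclidean projection. For a set $I$ of players, a subscript $I$ selects the corresponding blocks of a vector. The letter $C$ denotes a universal constant that may change between occurrences. The symbols $\cO_N$ and $\Theta_N$ hide factors depending only on $N$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Games and Oracles}

\begin{tcolorbox}[colback=gray!15,colframe=white]
\textbf{Assumption A.}\\
(A1) (Weighted potentiality) Identity \eqref{wp} holds on $\R^n$.\\
(A2) (Normalization) Each $f_i$ is $C^2$, with $|f_i|\le1$, $\|\nabla f_i\|\le1$ and $\|\nabla^2f_i\|\le1$ on $\R^n$.\\
(A3) (Noise) For all $i$ and $x$, the vector $\tilde F_i(x,\xi)\triangleq\nabla_{x_i}\tilde f_i(x,\xi)$ has mean $F_i(x)$, and $\E\|\tilde F_i(x,\xi)-F_i(x)\|^2\le\sigma^2$.

\medskip
\textbf{Assumption B.} (Mean-square smoothness) We have $\sigma\le1$, and $\E\|\tilde F_i(x,\xi)-\tilde F_i(y,\xi)\|^2\le\|x-y\|^2$ for all $i,x,y$.
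\end{tcolorbox}

We treat two classes together. The class $\nu=2$ consists of the games satisfying Assumption A. The class $\nu=1$ consists of those that also satisfy Assumption B. Exact gradients correspond to $\sigma=0$. Define
\[
\cC_\nu\triangleq\epsilon^{-2}(1+\sigma/\epsilon)^\nu .
\]
By (A2), the map $F$ is $\sqrt N$-Lipschitz. Following the stepsize choice in \cite{xiao}, we fix $\gamma\triangleq1/(2\sqrt N)$.

An \emph{oracle call} names a player $i$ and two points $x,y\in\R^n$. The oracle draws a fresh $\xi$ and returns $\tilde F_i(x,\xi)$ and $\tilde F_i(y,\xi)$. Our algorithm uses the second point only when $\nu=1$. Let $M_\nu(\lambda,\epsilon,\sigma)$ be the least $M$ for which some randomized algorithm, given $X$ and $\lambda$, makes at most $M$ calls and returns $\hat x\in X$ with $\E\|G_\gamma(\hat x)\|\le\epsilon$ on every game of class $\nu$ with weights $\lambda$, in every dimension.

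We use three standard facts about projections. For $x_i\in X_i$, put $\mathcal G_t(g)\triangleq(x_i-\Pi_{X_i}[x_i-tg])/t$. Then
\begin{equation}\label{proj}
\langle g,\mathcal G_t(g)\rangle\ge\|\mathcal G_t(g)\|^2,\qquad
\|\mathcal G_t(g)-\mathcal G_t(g')\|\le\|g-g'\|,\qquad
\|\mathcal G_t(g)\|\le\|\mathcal G_s(g)\|\ \text{ if }0<s\le t .
\end{equation}
See \cite[Lemma 1 and Proposition 1]{glz} and \cite[Theorem 10.9]{beck}.

\subsection{Clusters of Weights}

Number the players so that $\lambda_1\ge\dots\ge\lambda_N$.

\begin{definition}
For $\tau\ge1$, cut the list $1,\dots,N$ between $j$ and $j+1$ whenever $\lambda_j/\lambda_{j+1}>\tau$. The resulting intervals are the $\tau$-clusters. Let $\kappa_\lambda(\tau)$ be the maximum of $\lambda_a/\lambda_b$ over all $\tau$-clusters $\{a,\dots,b\}$.
\end{definition}

Note that $1\le\kappa_\lambda(\tau)\le\min\{\lambda_1/\lambda_N,\tau^{N-1}\}$.

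\begin{lemma}\label{lem:basic}
Suppose that \emph{(A1)} and \emph{(A2)} hold.\\
\emph{(i)} If $x_i=y_i$ for all $i<a$, then $|P(y)-P(x)|\le2N\lambda_a$.\\
\emph{(ii)} If $b<N$ and $x_i=y_i$ for all $i\le b$, then $\|F_{[b]}(y)-F_{[b]}(x)\|\le2N\lambda_{b+1}/\lambda_b$.\\
\emph{(iii)} For all $x,y$, we have $P(y)\le P(x)+\sum_i\lambda_i\big(\langle F_i(x),y_i-x_i\rangle+\tfrac{\sqrt N}2\|y_i-x_i\|^2\big)$.
\end{lemma}
\begin{proof}
By \eqref{wp}, $\nabla_{x_i}P=\lambda_iF_i$, so $P$ is $C^2$. Let $x^{(j)}\triangleq(y_1,\dots,y_j,x_{j+1},\dots,x_N)$. In the situation of (i),
\[
P(y)-P(x)=\sum_{j\ge a}\lambda_j\big(f_j(x^{(j)})-f_j(x^{(j-1)})\big),
\]
which proves (i). Now take $a=b+1$ and differentiate this identity in the common blocks $1,\dots,b$. This gives $\|(\lambda_i(F_i(y)-F_i(x)))_{i\le b}\|\le2N\lambda_{b+1}$, and (ii) follows.

For (iii), let $J$ be the Jacobian of $F$ and let $\Lambda\triangleq\mathrm{diag}(\lambda_iI_{n_i})$. Since $\nabla^2P=\Lambda J$, the symmetric matrix $\Lambda^{-1/2}\nabla^2P\,\Lambda^{-1/2}$ is similar to $J$. Its eigenvalues are therefore at most $\|J\|\le\sqrt N$. Hence $\nabla^2P\preceq\sqrt N\Lambda$, and Taylor's formula gives (iii).
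\end{proof}

\section{Upper Bounds for Smooth Weighted Potential Games}\label{sec:upper}

\subsection{Staged Randomized Stochastic Gradient Scheme}

By Lemma \ref{lem:basic}(ii), players below a large gap barely affect the gradients of those above it. We can therefore treat the clusters one at a time. Within a cluster, players with larger weights take smaller steps.

For $\epsilon\in(0,1]$, set
\[
\alpha\triangleq\frac{\epsilon}{10\sqrt N},\qquad\tau\triangleq\frac{4N^{3/2}}\epsilon,\qquad S\triangleq\Big\lfloor\frac{N\sigma^2}{\alpha^2}\Big\rfloor+1,\qquad
q\triangleq\begin{cases}1,&\nu=2,\\ \lceil\sqrt S\rceil,&\nu=1.\end{cases}
\]
A \emph{schedule} is an ordered partition of the players into stages, together with numbers $\rho_i\ge1$. In the \emph{correct} schedule, the stages are the $\tau$-clusters in decreasing order of weight. For $i$ in the cluster $\{a,\dots,b\}$, it takes $\rho_i$ to be the least power of two that is at least $\lambda_i/\lambda_b$.

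\begin{algorithm}[htbp]
\caption{Staged RSG scheme}\label{alg}
\begin{algorithmic}[1]
\State\textbf{Input}: a point $x\in X$ and a schedule.
\For{each stage $I$, in order}
\State Set $x^0=x$, $T=\lceil8N\max_{i\in I}\rho_i/(\gamma\alpha^2)\rceil$, and $\gamma_i=\gamma/\rho_i$. Freeze the players outside $I$.
\For{$k=0,\dots,T-1$ and all $i\in I$ simultaneously}
\State If $q$ divides $k$, let $g_i^k$ be the mean of $S$ fresh samples of $\tilde F_i(x^k,\xi)$.
\State Otherwise, let $g_i^k-g_i^{k-1}$ be the mean of $2q$ fresh samples of $\tilde F_i(x^k,\xi)-\tilde F_i(x^{k-1},\xi)$.
\State Update $x_i^{k+1}=\Pi_{X_i}[x_i^k-\gamma_ig_i^k]$.
\EndFor
\State Replace $x$ by $x^k$, with $k$ uniform on $\{0,\dots,T-1\}$.
\EndFor
\State\textbf{Output}: $\hat x=x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of staged RSG]\label{thm:upper}
Consider a game of class $\nu$ and let $\epsilon\in(0,1]$. With any schedule, Algorithm \ref{alg} makes at most $CN^6(\max_i\rho_i)\,\cC_\nu$ calls. With the correct schedule, $\E\|G_\gamma(\hat x)\|^2\le\epsilon^2$. Consequently,
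\[
M_\nu(\lambda,\epsilon,\sigma)\le CN^6\,\kappa_\lambda\big(4N^{3/2}/\epsilon\big)\,\cC_\nu .
\]
\end{theorem}
\begin{proof}
Each player makes at most $S\lceil T/q\rceil+2qT$ calls. We have $T\le CN^{5/2}\epsilon^{-2}\max_i\rho_i$ and $S\le CN^2(1+\sigma/\epsilon)^2$. When $\nu=1$, the condition $\sigma\le1$ also gives $q\le S\le T$. The count follows.

Fix a stage $I=\{a,\dots,b\}$ of the correct schedule. For $i\in I$, put $e_i^k\triangleq g_i^k-F_i(x^k)$ and $\tilde G_i^k\triangleq(x_i^k-x_i^{k+1})/\gamma_i$. Since $\sqrt N\gamma_i/2\le1/4$, Lemma \ref{lem:basic}(iii) and \eqref{proj} give
\begin{align*}
P(x^{k+1})-P(x^k)&\le\sum_{i\in I}\lambda_i\gamma_i\big(-\tfrac34\|\tilde G_i^k\|^2+\langle e_i^k,\tilde G_i^k\rangle\big)
\le\sum_{i\in I}\lambda_i\gamma_i\big(-\tfrac12\|\tilde G_i^k\|^2+\|e_i^k\|^2\big)\\
&\le\gamma\lambda_b\big(-\tfrac14\|\tilde G^k\|^2+\|e^k\|^2\big).
\end{align*}
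The last step uses $\gamma\lambda_b/2\le\lambda_i\gamma_i\le\gamma\lambda_b$. Let $\bar G$ and $\bar e$ be the averages over $0\le k<T$ of $\E\|\tilde G^k\|^2$ and $\E\|e^k\|^2$. Both are finite, by induction on $k$. Summing and using Lemma \ref{lem:basic}(i), we obtain
\begin{equation}\label{descent}
\bar G\le\frac{8N\lambda_a}{\gamma\lambda_bT}+4\bar e\le\alpha^2+4\bar e .
\end{equation}

If $q$ divides $k$, then $\E\|e^k\|^2\le N\sigma^2/S\le\alpha^2$. Otherwise $\nu=1$ and $e^k-e^{k-1}$ has conditional mean zero, so Assumption B gives
\[
\E\|e^k\|^2\le\E\|e^{k-1}\|^2+\frac N{2q}\E\|x^k-x^{k-1}\|^2\le\E\|e^{k-1}\|^2+\frac1{8q}\E\|\tilde G^{k-1}\|^2 .
\]
In both classes, then, $\bar e\le\alpha^2+\bar G/8$. Together with \eqref{descent}, this yields $\bar G\le10\alpha^2$ and $\bar e\le\frac94\alpha^2$.

Since $\gamma_i\le\gamma$, \eqref{proj} implies $\|G_{\gamma,i}(x^k)\|\le\|\tilde G_i^k\|+\|e_i^k\|$. At the end of the stage we therefore have $\E\|G_{\gamma,I}(x)\|^2\le2\bar G+2\bar e\le(5\alpha)^2$. Later stages move only players $j>b$. By Lemma \ref{lem:basic}(ii) and \eqref{proj}, they change $G_{\gamma,I}$ by at most $2N/\tau=5\alpha$ in total. Thus $\E\|G_{\gamma,I}(\hat x)\|^2\le(10\alpha)^2=\epsilon^2/N$, and we sum over the stages. Finally, the correct schedule has $\max_i\rho_i\le2\kappa_\lambda(\tau)$.
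\end{proof}

\subsection{Unknown Weights}

\begin{theorem}[Unknown weights]\label{thm:unknown}
For $\epsilon\in(0,1]$, there is an algorithm that is given neither the weights nor their order and achieves $\E\|G_\gamma(\hat x)\|\le\epsilon$ on every game of class $\nu$ with $\cO_N(\epsilon^{1-N}\cC_\nu)$ calls.
\end{theorem}
\begin{proof}
The correct schedule is determined by an ordering of the players and $N-1$ symbols. The $j$th symbol is either a cut or the ratio $\rho_j/\rho_{j+1}$, which is a power of two in $[1,2\tau]$. There are $B\le N!\,(3+\log_2\tau)^{N-1}$ such descriptions. Run Algorithm \ref{alg} for each of them. In each, $\max_i\rho_i$ is at most the product of the ratios. The sum of $\max_i\rho_i$ over all descriptions is thus at most $N!\,(1+4\tau)^{N-1}$, so the runs use $\cO_N(\epsilon^{1-N}\cC_\nu)$ calls in total.

We select an output as in the two-phase method of \cite{gl}. At each of the $B$ candidates, estimate $F$ from $\lfloor BN\sigma^2/\epsilon^2\rfloor+1$ fresh samples per player. Return the candidate with the smallest estimated residual. Each estimate has mean-square error at most $\epsilon^2/B$, so the largest error has expectation at most $\epsilon$. By \eqref{proj} and Theorem \ref{thm:upper}, the selected point has expected residual at most $3\epsilon$. The selection costs $\cO_N(B^2(1+\sigma^2/\epsilon^2))=\cO_N(\epsilon^{1-N}\cC_\nu)$ calls. Replace $\epsilon$ by $\epsilon/3$ to finish.
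\end{proof}

\section{Lower Bounds for Smooth Weighted Potential Games}\label{sec:lower}

The hard game works like a counter. Each player has a list of hidden directions to find. The position of a player in its list selects a new list for the next player. To see its next direction, a player must wait until the next player has finished half of that list. Only the selected list enters a player's cost, and this keeps the costs bounded.

\subsection{The Hard Games}

Fix $C^\infty$ functions on $\R$ with the following properties.
\begin{itemize}
\item $\chi$ takes values in $[-2,2]$, has bounded first and second derivatives, and is the identity on $[-1,1]$.
\item $\Phi$ is nondecreasing with values in $[0,1]$. It vanishes on $(-\infty,\frac18]$ and equals $t+\frac14$ on $[\frac14,\frac12]$.
\item $\Psi=\sin^2\phi$, where $\phi$ is nondecreasing, vanishes on $(-\infty,\frac14]$, and equals $\pi/2$ on $[\frac12,\infty)$.
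\end{itemize}
Put $\psi(t)\triangleq\Psi(t-\frac14)$, so that $\psi(t)=0$ for $t\le\frac12$ and $\psi(t)=1$ for $t\ge\frac34$. Put $\beta\triangleq1/(12\max\Psi')\le1/48$.

In this subsection and the next, there are $H\le N$ active players, relabeled $1,\dots,H$. Every other player has cost zero and strategy set $[-1,1]$. The parameters are even integers $m_1,\dots,m_H\ge2$, an integer $d\ge1$, numbers $r,p\in(0,1]$, and positive numbers $w_1,\dots,w_{H+1}$. We require
\begin{equation}\label{par}
m_Hr^2\ge1,\qquad w_{j+1}=\beta w_j/m_j,\qquad\lambda_j/2\le w_j\le\lambda_j\qquad(j\in[H]).
\end{equation}
Set $r_j\triangleq1$ for $j<H$ and $r_H\triangleq r$. Player $j$ chooses $m_j$ blocks
\[
x_{j,s}\in\big[-r_j/\sqrt d,\ r_j/\sqrt d\,\big]^d,\qquad s\in[m_j].
\]

Consider the tree with levels $V_0\triangleq\{\varnothing\}$ and $V_j\triangleq[m_1]\times\dots\times[m_j]$ for $j\in[H]$. We write $vs$ for the $s$th child of $v$. Every non-root node $v$ carries a hidden vector $u_v\in\{-1,1\}^d$. If $v\in V_j$ has last entry $s$, its \emph{score} is
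\[
z_v(x)\triangleq\frac1d\sum_{l=1}^du_{v,l}\,\chi\big(\sqrt d\,x_{j,s,l}/r_j\big).
\]
We set $z_\varnothing\triangleq0$. Many nodes read the same block, which keeps the dimension small. On $X$, all scores lie in $[-1,1]$.

For $v\in V_{j-1}$ with $j\in[H]$, define
\[
A_v\triangleq\frac1{m_j}\sum_{s=1}^{m_j}\Phi(z_{vs}),\qquad
\omega_{vs}\triangleq\big(1-\Psi(z_{vs})\big)\prod_{t<s}\Psi(z_{vt}),\qquad
\mu_{vs}\triangleq\mu_v\,\omega_{vs},
\]
with $\mu_\varnothing\triangleq1$. The function $A_v$ measures progress on the list of $v$, and $\omega_{vs}$ smoothly selects its first unfinished child. Note that $\sum_s\omega_{vs}\le1$.

Let $\xi$ equal $1/p$ with probability $p$ and $0$ otherwise. Define the node rewards and their level sums by
\[
\Gamma_v\triangleq\begin{cases}A_v+\psi(A_v)(1+z_v),&v\notin V_H,\\ \xi\,(1+z_v),&v\in V_H,\end{cases}
\qquad Q_j\triangleq\sum_{v\in V_{j-1}}\mu_v\Gamma_v\quad(j\in[H+1]).
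\]
The sampled costs are
\begin{equation}\label{cost}
\tilde f_j(x,\xi)\triangleq-\frac{c_0}{\lambda_j}\sum_{l=j}^{H+1}w_lQ_l,\qquad j\in[H],
\end{equation}
where $c_0\in(0,1]$ is a universal constant fixed in Lemma \ref{lem:adm}. They are affine in $\xi$ and $\E\xi=1$, so $f_j=\tilde f_j(\cdot,1)$.

\subsection{Properties of the Hard Games}

For $x,\delta\in\R^n$, dots denote derivatives along $t\mapsto x+t\delta$. The first lemma gives derivative bounds that are independent of the size of the tree.

\begin{lemma}\label{lem:mu}
For every $j\in[H]$,
\[
\sum_{v\in V_j}\mu_v\le1,\qquad\sum_{v\in V_j}|\dot\mu_v|\le C\|\delta\|/r_j,\qquad\sum_{v\in V_j}|\ddot\mu_v|\le C\|\delta\|^2/r_j^2 .
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{lemma}[Admissibility]\label{lem:adm}
There is a universal $c_0$ such that, under \eqref{par}, the game \eqref{cost} satisfies Assumption A whenever $\sigma^2\ge(1-p)/(p\,m_H^2r^2)$. If moreover $p\,m_H^2r^4\ge1$ and $\sigma\le1$, it satisfies Assumption B.
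\end{lemma}
\begin{proof}
Let $P\triangleq-c_0\sum_{l=1}^{H+1}w_lQ_l$, evaluated at $\xi=1$. For $l\le H$, the function $Q_l$ depends only on $x_1,\dots,x_l$. Hence $P-\lambda_jf_j$ does not depend on $x_j$. Also, $P$ does not depend on the inactive players. This proves (A1).

For $v\in V_j$ with last entry $s$, direct differentiation gives
\begin{equation}\label{zder}
|z_v|\le2,\qquad|\dot z_v|\le C\|\delta_{j,s}\|/r_j,\qquad|\ddot z_v|\le C\|\delta_{j,s}\|^2/r_j^2 .
\end{equation}
The children of $v\in V_{j-1}$ read distinct blocks. Therefore $|\dot A_v|\le C\|\delta\|/(r_j\sqrt{m_j})$ and $|\ddot A_v|\le C\|\delta\|^2/(m_jr_j^2)$. Since $m_jr_j^2\ge1$, the reward of every non-leaf node is bounded by $C$ together with its gradient and Hessian. By Lemma \ref{lem:mu} and the product rule, the same holds for $Q_1,\dots,Q_H$. Likewise, $Q_{H+1}=\xi\bar Q$ with
\[
|\bar Q|\le C,\qquad\|\nabla\bar Q\|\le C/r,\qquad\|\nabla^2\bar Q\|\le C/r^2 .
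\]
By \eqref{par}, $w_l/\lambda_j\le2^{j-l}$ for $l\ge j$, and $w_{H+1}/\lambda_j\le1/m_H\le r^2$. Thus $f_j$, its gradient and its Hessian are bounded by $Cc_0$.

Finally, $\tilde f_j-f_j=-c_0(w_{H+1}/\lambda_j)(\xi-1)\bar Q$ and $\E(\xi-1)^2=(1-p)/p$. The gradient variance is at most $Cc_0^2(1-p)/(p\,m_H^2r^2)$, and
\[
\E\|\tilde F_j(x,\xi)-\tilde F_j(y,\xi)\|^2\le Cc_0^2\Big(1+\frac1{p\,m_H^2r^4}\Big)\|x-y\|^2 .
\]
A small enough $c_0$ gives all the claims.
\end{proof}

Call a non-root node \emph{complete} at $x$ if its score is at least $1/2$. The next lemma rules out approximate equilibria until the first player's entire list is complete.

\begin{lemma}[Large residual]\label{lem:res}
Let $c_1\triangleq c_0\beta/6$. If $x\in X$ and some child of the root is incomplete at $x$, then
\[
\|G_{\gamma'}(x)\|\ge\frac{c_1}{\max_jm_jr_j}\qquad\text{for every }\gamma'\in(0,\tfrac12].
\]
\end{lemma}
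\begin{proof}
Take $\xi=1$. Define $R_v\triangleq\Gamma_v$ at the leaves, and $R_v\triangleq\Gamma_v+\frac\beta{m_j}\sum_s\omega_{vs}R_{vs}$ for $v\in V_{j-1}$, $j\in[H]$. Expanding this recursion gives
\[
f_j=-\frac{c_0w_j}{\lambda_j}\sum_{v\in V_{j-1}}\mu_vR_v .
\]
On $X$ we have $0\le\Gamma_v\le3$, and hence $0\le R_v\le6$ by induction.

Walk down the tree, starting at the first incomplete child of the root. Stop at the current node if its score exceeds $1/4$, if it is a leaf, or if all its children are complete. Otherwise move to its first incomplete child. Write the final node as $vs\in V_j$, and put $z\triangleq z_{vs}<1/2$.

Every earlier node of the walk has score at most $1/4$, and its earlier siblings are complete. So $\mu_v=1$, and $\mu$ vanishes on the rest of $V_{j-1}$. These values do not depend on $x_j$. As a function of $x_j$, the cost $f_j$ therefore equals $-(c_0w_j/\lambda_j)R_v$.

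The function $R_v$ depends on the block $x_{j,s}$ only through $z$. Since the earlier siblings of $vs$ are complete,
\[
R_v=A_v+\psi(A_v)(1+z_v)+\frac\beta{m_j}\Big[(1-\Psi(z))R_{vs}+\Psi(z)\bar R\Big],
\]
where $\bar R\in[0,6]$ collects the later siblings and does not depend on $z$. Hence
\[
m_j\frac{\partial R_v}{\partial z}=\Phi'(z)\big(1+\psi'(A_v)(1+z_v)\big)+\beta(1-\Psi(z))\frac{\partial R_{vs}}{\partial z}+\beta\Psi'(z)(\bar R-R_{vs}).
\]
Here $\partial R_{vs}/\partial z$ equals $1$ if $vs$ is a leaf and $\psi(A_{vs})$ otherwise. The first two terms are nonnegative. There are two cases.
\begin{itemize}
\item If $z>1/4$, the first term is at least $1$ and the third is at least $-1/2$.
\item If $z\le1/4$, then $\Psi(z)=\Psi'(z)=0$. By the stopping rule, $vs$ is a leaf or $A_{vs}\ge3/4$. So the second term equals $\beta$.
\end{itemize}
In both cases $\partial R_v/\partial z\ge\beta/m_j$. Since $\chi'=1$ on $[-1,1]$, it follows that
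\[
\nabla_{x_{j,s}}f_j(x)=-\theta\,u_{vs}/\sqrt d\qquad\text{with}\qquad\theta\ge\frac{c_0\beta}{2m_jr_j}.
\]

It remains to account for the projection. The numbers $u_{vs,l}\sqrt d\,x_{j,s,l}/r_j$ lie in $[-1,1]$ and have mean $z<1/2$. At least $d/7$ of them are therefore at most $3/4$. A projected step of size $\gamma'$ moves each corresponding coordinate by at least $\min\{\gamma'\theta,r_j/4\}/\sqrt d$. Thus $\|G_{\gamma'}(x)\|\ge\min\{\theta,r_j/2\}/\sqrt7$. Since $r_j\ge1/(m_jr_j)$, the claim follows.
\end{proof}

We now bound the information that an algorithm can collect. The \emph{strong oracle} returns $\xi$ together with the values and all derivatives of all $N$ sampled costs at both query points.

\begin{lemma}[Slow discovery]\label{lem:info}
Let $K\triangleq\prod_{j=1}^H(m_j/2)$ and $M\triangleq\lfloor K/(4p)\rfloor$. Let $V$ be the node set of the tree, and suppose that $d\ge512\log\big(4(2M+1)|V|\big)$. Draw the vectors $u_v$ independently and uniformly. For any algorithm that makes at most $M$ calls to the strong oracle, with probability at least $1/2$ some child of the root is incomplete at the output.
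\end{lemma}
\begin{proof}
List the leaves $(s_1,\dots,s_H)$ that satisfy $s_j\le m_j/2$ for all $j$ in lexicographic order, as $\ell_1,\dots,\ell_K$. For $0\le k<K$, let $W_k$ be the set of non-root nodes strictly to the left of the path from the root to $\ell_{k+1}$. Then $W_0$ is empty, and $W_k\cup\{\ell_{k+1}\}\subseteq W_{k+1}$ whenever $k+1<K$. Let $u^{(k)}$ be obtained from $u$ by setting $u_v=0$ for $v\notin W_k$. Formula \eqref{cost} still makes sense for $u^{(k)}$.

\smallskip
\emph{Claim.} Suppose that $z_v(x)<1/8$ for all $v\notin W_k$. In a neighborhood of $x$, the sampled costs for $u$ agree with those for $u^{(k)}$ if $\xi=0$. They agree with those for $u^{(k+1)}$ if $\xi=1/p$ and $k+1<K$.

In all of these instances, the scores in $W_k$ coincide and the other scores are below $1/8$ near $x$. Hence all the functions $\Phi(z_v)$, $\Psi(z_v)$, $A_v$ and $\mu_v$ coincide near $x$. The only other occurrence of a score $z_v$ has coefficient proportional to $\mu_v\psi(A_v)$, or to $\xi\mu_v$ at a leaf. Consider a non-root node $v\notin W_k$.
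\begin{itemize}
\item If $v$ is to the right of the path, then $\mu_v$ has a factor $\Psi(z_{v'})$ with $v'$ on the path. This factor vanishes.
\item If $v$ is a proper ancestor of $\ell_{k+1}$, then fewer than half of its children lie in $W_k$. So $A_v<1/2$ and $\psi(A_v)=0$.
\item If $v=\ell_{k+1}$, the coefficient vanishes when $\xi=0$. The vector $u_v$ is retained in $u^{(k+1)}$.
\end{itemize}
This proves the claim.

\smallskip
We may assume that exactly $M$ calls are made. Let $k_t$ be the number of nonzero values among the first $t$ draws of $\xi$. By Markov's inequality, $k_M<K$ with probability at least $3/4$. Fix such a sequence of draws, and fix the algorithm's internal randomness. Both are independent of $u$.

Consider a simulated run in which call $t$ is answered using $u^{(k_t)}$. Regard the output as the point of call $M+1$. The points of call $t$ in this run depend only on $(u_v)_{v\in W_{k_{t-1}}}$. For such a point and $v\notin W_{k_{t-1}}$, Hoeffding's inequality shows that the true score $z_v$ is at least $1/8$ with probability at most $e^{-d/512}$. By a union bound, with probability at least $3/4$ this happens for no point and no such node.

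On that event, the claim and induction on $t$ show that the true and simulated runs coincide. At the output, the child of the root on the path to $\ell_{k_M+1}$ then has score below $1/8$. The total probability is at least $(3/4)^2\ge1/2$.
\end{proof}

\subsection{Complexity Analysis}

We return to the numbering $\lambda_1\ge\dots\ge\lambda_N$ of all the players.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c\in(0,1)$ with the following property. For every $N$, every weight vector $\lambda$, every $\epsilon\in(0,c]$, both classes $\nu$, and every $\sigma\ge0$ \emph{(}with $\sigma\le1$ if $\nu=1$\emph{)},
\[
M_\nu(\lambda,\epsilon,\sigma)\ge c^N\,\kappa_\lambda(c/\epsilon)\,\cC_\nu .
\]
The bound remains valid for the strong oracle and for any residual parameter $\gamma'\in(0,\frac12]$ in place of $\gamma$. The hard games have box constraints, with $n_i\le CN\epsilon^{-2}\log((2+\sigma)/\epsilon)$.
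\end{theorem}
\begin{proof}
Take $c\le c_1/12$, and put $D\triangleq c_1/(3\epsilon)\ge4$. Let $\{a,\dots,b\}$ be a $(c/\epsilon)$-cluster attaining $\kappa\triangleq\kappa_\lambda(c/\epsilon)$.

\smallskip
\emph{Step 1: the active players.} Set $i_1\triangleq a$ and $w_1\triangleq\lambda_a$. Suppose that $i_j$ and $w_j\in[\lambda_{i_j}/2,\lambda_{i_j}]$ have been chosen. If no player of the cluster has weight at most $\beta w_j/2$, stop and set $H\triangleq j$. Otherwise let $i_{j+1}>i_j$ be the first such player, and put
\[
y\triangleq\frac{\beta w_j}{2\lambda_{i_{j+1}}}\ge1,\qquad m_j\triangleq2\lceil y\rceil,\qquad w_{j+1}\triangleq\frac{\beta w_j}{m_j}=\frac y{\lceil y\rceil}\lambda_{i_{j+1}} .
\]
Then $w_{j+1}\in[\lambda_{i_{j+1}}/2,\lambda_{i_{j+1}}]$. The predecessor of $i_{j+1}$ belongs to the cluster and has weight above $\beta w_j/2$. Hence $y\le c/\epsilon$ and $m_j\le4c/\epsilon\le D$. When the process stops, $\lambda_b>\beta w_H/2$. Therefore
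\begin{equation}\label{prod}
\kappa=\frac{w_1}{\lambda_b}\le\frac2\beta\prod_{j<H}\frac{m_j}\beta\le\Big(\frac2\beta\Big)^N\prod_{j<H}\frac{m_j}2 .
\end{equation}
The active players are $i_1,\dots,i_H$.

\smallskip
\emph{Step 2: the last level.} Put
\[
p\triangleq\max\{1,\sigma D/2\}^{-2},\qquad
r\triangleq\begin{cases}2/D,&\nu=2,\\ 2/(D\sqrt p),&\nu=1,\end{cases}\qquad
m_H\triangleq2\Big\lfloor\frac D{2r}\Big\rfloor,\qquad w_{H+1}\triangleq\frac{\beta w_H}{m_H}.
\]
When $\nu=1$, we have $r=\max\{2/D,\sigma\}$. In both cases, then, $2/D\le r\le1$ and $D/2\le m_Hr\le D$. In particular, \eqref{par} holds.

Either $p=1$, or $1/(p\,m_H^2r^2)\le4/(pD^2)=\sigma^2$. When $\nu=1$, we also have $p\,m_H^2r^4\ge p(Dr/2)^2=1$. By Lemma \ref{lem:adm}, the game belongs to class $\nu$ for every choice of $u$. Moreover,
\begin{equation}\label{last}
\frac{m_H}p\ge\frac D{2rp}=\frac{D^2}4\max\{1,\sigma D/2\}^\nu\ge\cC_\nu/C .
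\end{equation}

\smallskip
\emph{Step 3: conclusion.} Choose the least $d$ allowed by Lemma \ref{lem:info}. Every $m_j$ is at most $D^2$, so $d\le CN\log((2+\sigma)/\epsilon)$. This gives the bound on the dimensions.

Consider an algorithm that makes at most $K/(4p)$ calls. Since $m_jr_j\le D$ for all $j$, Lemmas \ref{lem:res} and \ref{lem:info} show that its residual is at least $c_1/D=3\epsilon$ with probability at least $1/2$. For some fixed $u$, its expected residual thus exceeds $\epsilon$. By \eqref{prod} and \eqref{last},
\[
\frac K{4p}=\frac{m_H}{8p}\prod_{j<H}\frac{m_j}2\ge\frac{(\beta/2)^N}{C}\,\kappa\,\cC_\nu .
\]
The constant $C$ does not depend on $c$, so a small enough $c$ completes the proof.
\end{proof}

\begin{corollary}[Minimax rates]\label{cor:main}
Let $N\ge2$, and let $\epsilon$, $\nu$ and $\sigma$ be as in Theorem \ref{thm:lower}.\\
\emph{(i)} For every $\bar\kappa\in[1,\infty]$,
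\[
\sup_{\lambda:\ \lambda_1/\lambda_N\le\bar\kappa}M_\nu(\lambda,\epsilon,\sigma)=\Theta_N\big(\min\{\bar\kappa,\epsilon^{1-N}\}\,\cC_\nu\big).
\]
For $\bar\kappa=\infty$, the rate is the same when the weights are unknown.\\
\emph{(ii)} Let $N=2$ and $\kappa\triangleq\lambda_1/\lambda_2$. Then $M_\nu=\Theta(\kappa\,\cC_\nu)$ if $\kappa\le c/\epsilon$, and $M_\nu=\Theta(\cC_\nu)$ if $\kappa>12/\epsilon$.
\end{corollary}
\begin{proof}
For the lower bound in (i), apply Theorem \ref{thm:lower} to geometric weights with common ratio $\min\{\bar\kappa^{1/(N-1)},c/\epsilon\}$. The upper bounds are Theorems \ref{thm:upper} and \ref{thm:unknown}. For (ii), note that $\kappa_\lambda(\tau)$ equals $\kappa$ if $\kappa\le\tau$ and $1$ otherwise, and that $4\cdot2^{3/2}<12$.
\end{proof}

\begin{remark}
The threshold $1/\epsilon$ has a simple explanation. Because of its larger weight, player $j$ can restart the task of player $j+1$ about $\lambda_j/\lambda_{j+1}$ times. Player $j+1$ can change the gradient of player $j$ by only about $\lambda_{j+1}/\lambda_j$. Once this is well below $\epsilon$, player $j$ never has to wait, and the restarts can be skipped.
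\end{remark}

\section{Nonsmooth Weighted Potential Games}\label{sec:ns}

In \cite[Section 4]{xiao}, the cost of player $i$ has the form $h_i(x_i)+f_i(x)$. The coupling term $f_i$ is smooth, and the private term $h_i=\E[\tilde h_i(\cdot,\xi)]$ is Lipschitz and observed through sampled values. Let $h_i^\eta$ be the average of $h_i$ over a ball of radius $\eta$. Let $G^\eta_{\gamma'}$ be the residual of the game with costs $h_i^\eta+f_i$. Under exact potentiality, \cite{xiao} makes this residual small with a number of samples polynomial in $N$, $n_{\max}\triangleq\max_in_i$, $1/\eta$ and $1/\epsilon$.

We use two facts recorded in \cite[Lemma 2.1 and Section 4.1]{xiao}. Suppose that each $\tilde h_i(\cdot,\xi)$ is $1$-Lipschitz. Then $\nabla h_i^\eta$ is $(\sqrt{n_i}/\eta)$-Lipschitz. Also, two sampled values of $h_i$ and one sampled gradient of $f_i$ give an unbiased estimate of $\nabla h_i^\eta+F_i$ with variance at most $32\sqrt{2\pi}\,n_{\max}+2\sigma^2$.

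\begin{corollary}\label{cor:ns}
Consider the games in which $(f_i)$ satisfies Assumption A with $\sigma=1$ and known weights, each $\tilde h_i(\cdot,\xi)$ is $1$-Lipschitz on $\R^{n_i}$, and $|h_i|\le1$. Let $\eta,\epsilon\in(0,1]$, $L^\eta\triangleq\sqrt N+\sqrt{n_{\max}}/\eta$, and $\gamma'\triangleq1/(2L^\eta)$.\\
\emph{(i)} No algorithm achieves $\E\|G^\eta_{\gamma'}(\hat x)\|\le\epsilon$ on all these games with a number of samples polynomial in $N$, $n_{\max}$, $1/\eta$ and $1/\epsilon$.\\
\emph{(ii)} This accuracy is achieved with $\cO_N\big(\kappa_\lambda(4N^{3/2}/\epsilon)\,n_{\max}^{3/2}\eta^{-1}\epsilon^{-4}\big)$ samples. For all weights, this is $\cO_N\big(n_{\max}^{3/2}\eta^{-1}\epsilon^{-(N+3)}\big)$.
\end{corollary}
\begin{proof}
(i) Take $h_i=0$ and $\eta=1$, so that $G^\eta_{\gamma'}=G_{\gamma'}$. For geometric weights with ratio $c/\epsilon$, Theorem \ref{thm:lower} requires at least $c^{2N}\epsilon^{-(N+3)}$ samples, while $n_{\max}\le CN\epsilon^{-2}\log(3/\epsilon)$. This exceeds any given polynomial if we fix $N$ large enough and let $\epsilon\to0$.

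(ii) The smoothed game has the weighted potential $P+\sum_i\lambda_ih_i^\eta$. Lemma \ref{lem:basic}(i) holds for it with $4N$ in place of $2N$. Part (ii) is unchanged, because the private gradients cancel. Part (iii) holds with $L^\eta$ in place of $\sqrt N$. Run Algorithm \ref{alg} with $q=1$, with $\gamma'$ in place of $\gamma$, with $T$ doubled, and with $S$ computed from the variance bound above. The proof of Theorem \ref{thm:upper} then gives the required accuracy. We have $T=\cO_N(\kappa_\lambda(4N^{3/2}/\epsilon)L^\eta\epsilon^{-2})$ and $S=\cO_N(n_{\max}\epsilon^{-2})$, which gives the count.
\end{proof}

\section{Conclusions}\label{sec:concl}

The $\epsilon^{-4}$ rate for exact potential games does not extend to weighted potential games, for any algorithm. For bounded smooth costs and a fixed number of players, the optimal dimension-free rate under bounded variance is $\epsilon^{-(N+3)}$. The worst case occurs when consecutive weights differ by a factor of order $1/\epsilon$. Our bounds do not determine the best dependence of the constants on $N$. We also do not claim that Corollary \ref{cor:ns}(ii) is tight. The hard games are nonconvex in each player's own strategy, and it remains open here whether the exponent must grow with $N$ when every player's problem is convex.

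\appendix
\section{Proof of Lemma \ref{lem:mu}}\label{app}

\begin{proof}
Consider the following random experiment, which starts at the root. At a node $v$, toss coins for the children $v1,v2,\dots$ in order. The coin of $vs$ shows heads with probability $\Psi(z_{vs})$. At the first tails, move to that child. Stop on reaching level $j$, or when all coins at the current node show heads. Exactly one sequence of outcomes leads to a given $v\in V_j$, and its probability is $\mu_v$. This proves the first inequality. Note also that, in any run, each block of $x$ is read by at most one toss.

For the other inequalities, replace $\Psi$ by $\iota+(1-2\iota)\Psi$ with $\iota\in(0,\frac12)$. We prove bounds that are uniform in $\iota$ and then let $\iota\to0$.

Suppose that toss $e$ has heads probability $\varrho=\iota+(1-2\iota)\Psi(z)$. Let $\delta_e$ be the block of $\delta$ that it reads. We have $(\Psi')^2=4(\phi')^2\Psi(1-\Psi)$ and $\Psi(1-\Psi)\le\varrho(1-\varrho)$. Since $r_l\ge r_j$ for $l\le j$, the elementary bounds \eqref{zder} give
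\[
\frac{\dot\varrho^2}{\varrho(1-\varrho)}\le C\frac{\|\delta_e\|^2}{r_j^2},\qquad|\ddot\varrho|\le C\frac{\|\delta_e\|^2}{r_j^2}.
\]
Let $\pi_e\in\{\varrho,1-\varrho\}$ be the probability of the observed outcome, and put $\zeta_e\triangleq\dot\pi_e/\pi_e$. Given the earlier tosses, $\zeta_e$ has mean zero and second moment $\dot\varrho^2/(\varrho(1-\varrho))$. The conditional mean of $|\ddot\pi_e|/\pi_e$ is $2|\ddot\varrho|$. In every run, $\sum_e\|\delta_e\|^2\le\|\delta\|^2$. By orthogonality of martingale differences,
\begin{equation}\label{mart}
\E\Big(\sum_e\zeta_e\Big)^2=\E\sum_e\zeta_e^2\le C\frac{\|\delta\|^2}{r_j^2},\qquad
\E\sum_e\frac{|\ddot\pi_e|}{\pi_e}\le C\frac{\|\delta\|^2}{r_j^2}.
\end{equation}
A complete run has probability $\pi=\prod_e\pi_e$, so
\[
\dot\pi=\pi\sum_e\zeta_e,\qquad
\ddot\pi=\pi\Big[\Big(\sum_e\zeta_e\Big)^2-\sum_e\zeta_e^2+\sum_e\frac{\ddot\pi_e}{\pi_e}\Big].
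\]
Sum the absolute values over all runs. By \eqref{mart} and the Cauchy--Schwarz inequality, $\sum|\dot\pi|\le C\|\delta\|/r_j$ and $\sum|\ddot\pi|\le C\|\delta\|^2/r_j^2$. The functions $\mu_v$ with $v\in V_j$ are the probabilities of distinct runs, so the lemma follows.
\end{proof}

\end{document}
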